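# How Much History Does Online Community Detection Need? Sharp Memory Limits for Network Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Communities in a network of event streams may differ only in how strongly one interaction triggers the next. To use such differences, online methods keep a queue of recent events for each pair of nodes. We ask how well any one-pass algorithm can do with a given number of bits. We answer this question for the symmetric block Hawkes model, in a regime where triggered events are rare. The optimal misclassification exponent and the exact recovery threshold are obtained as explicit functions of the memory. When the branching ratios are of order $b$, remembering an event usefully costs $\log_2(1/b)$ bits, whatever encoding is used. The statistical loss vanishes at a finite memory: room for the events that arrive during one median triggering delay always gives the same exponent as storing the whole stream. The optimum is attained by hashing recent events and keeping them longer at nodes whose behaviour contradicts their provisional label.

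## 1 Introduction

Many networks are observed as time-stamped interactions between pairs of nodes. Point process block models use these times to find communities that aggregated counts would miss (Matias et al., 2018). Hawkes versions allow communities to differ in their tendency to produce bursts (Arastuie et al., 2020).

Fang, Ward and Zheng (2020) proposed a variational algorithm that fits such models in one pass. Its Hawkes version relies on a routine called *Trim*, which keeps, for every pair, the events of the last $R$ time units. The rationale is that older events have little effect on the current intensity. On a busy network these queues are much larger than the label estimates themselves. It is then natural to ask whether the queues are necessary, and what the best use of the same number of bits would be.

As an illustration, take two communities with nearly equal branching ratios and the impact function $f(u)=e^{-u}$. Suppose there is room for the events of $R$ time units. A common cutoff $R$ detects a fraction $1-e^{-R}$ of the triggered events, and thinning the graph of triggered events multiplies its error exponent by that fraction. Table 1 compares this benchmark with the optimum derived below. The benchmark falls short for every finite $R$, while the optimum loses nothing once $R$ reaches one half-life.

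| $R$ | 0.1 | 0.25 | 0.5 | $\log 2$ | 2 |
|---|---|---|---|---|---|
| Common cutoff | 0.10 | 0.22 | 0.39 | 0.50 | 0.86 |
| Best one-pass algorithm | 0.34 | 0.69 | 0.95 | 1 | 1 |

*Table 1. Error exponent as a fraction of its value with unlimited memory. The optimum is computed from Theorem 3.*

We determine the optimal exponent for any fixed number of symmetric communities, any two distinct excitation levels, and any bounded impact function. The lower bound covers every algorithm with the given number of memory states. Its main step measures how strongly a memory state depends on a single past event. Weak dependence is useless for recognizing that event's offspring, and strong dependence is possible for only a limited number of events at once. An adaptive version of Trim matches the bound. We know of no earlier memory lower bound for community detection from self-excitation.

Section 2 introduces the model and related work. Section 3 defines the memory constraint and our algorithm. Section 4 states the results, and Section 5 discusses their scope. Conditions and the longer proofs are in the appendices.

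## 2 Background

### 2.1 Block Hawkes Processes

There are $n$ nodes with independent uniform labels $z_i\in[K]$. The edge list $A$ consists of all ordered pairs of distinct nodes. Put $a_{kl}=a_1$ if $k=l$ and $a_{kl}=a_0$ otherwise, and write $a_e=a_{z_iz_j}$ for $e=(i,j)$. Given $z$, the pairs carry independent counting processes on $[0,T]$ with intensities

$$
\lambda_e(t)=\mu+b\,a_e\int_{[0,t)}f(t-u)\,dN_e(u).
$$

The impact function $f$ is a probability density on $(0,\infty)$, with distribution function $F$.

We use the cluster representation of Hawkes and Oakes (1974). *Immigrant* events arrive on each pair at Poisson rate $\mu$. Each event on $e$ triggers a Poisson$(ba_e)$ number of further events on $e$, after independent delays with density $f$. An immigrant and its descendants form a *cluster*, and the clusters form a Poisson process. Define

$$
\Lambda=|A|\mu,\qquad D=2(n-1)\mu,\qquad S=bDT .
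$$

For small $b$, these are the event rate of the network, the event rate at one node, and the scale of the number of triggered events at one node. The loss $\operatorname{err}(\hat z,z)$ is the proportion of mislabelled nodes, minimized over permutations of $[K]$.

### 2.2 Learning with Limited Memory

For a fully observed stochastic block model, the optimal error exponent and the exact recovery threshold are known (Zhang and Zhou, 2016; Abbe and Sandon, 2015). Yun, Lelarge and Proutière (2014) gave memory-limited algorithms for that model. Memory lower bounds in statistics mostly concern independent samples (Raz, 2018; Garg et al., 2026; Pensia et al., 2026). Here almost all the signal lies in the dependence between two events. Mossel and Sridhar (2026) detect Hawkes excitation by counting patterns of events, without a memory constraint.

The closest lower bounds concern repeats in a stream. Jaeger and Tessaro (2019) and Dinur (2020) bound the ability of a small memory to distinguish sampling with replacement from sampling without. Approximate membership with false positive rate $\epsilon$ costs about $\log_2(1/\epsilon)$ bits per key (Carter et al., 1978), and Naor and Yogev (2015) treat sliding windows. Our table of events is a data structure of that kind. Their lower bounds do not settle our problem, since an estimator need not answer membership queries.

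Our algorithm borrows two further ideas. One is to refine a preliminary labelling node by node (Gao et al., 2017). The other is to collect extra data only in doubtful cases, as in adaptive sampling for block models (Yun and Proutière, 2014) and almost-fixed-length testing (Lalitha and Javidi, 2016). In a stream, observations that were passed over cannot be requested later. This restriction determines the form of our exponent.

## 3 An Online Learning Framework with Bounded Memory

An *algorithm with $s$ bits* has a state in a set of at most $2^s$ elements. When an event $(e,t)$ arrives, the state is replaced by a measurable, possibly randomized, function of the old state, $e$ and $t$. We write $M_t$ for the state after all events strictly before $t$. The estimate is computed from the final state. The algorithm knows every parameter except $z$. Running time and scratch space within an update are unrestricted. For $R>0$, let $\mathcal A(R)$ be the class of algorithms with

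$$
s\le R\,\Lambda\log_2(1/b).
$$

Write $\operatorname{kl}(x,y)=x\log(x/y)-x+y$ and $L=\log(1/b)$. Call a labelling *balanced* if all its class sizes are within $n^{2/3}$ of $n/K$.

Our algorithm takes a constant $W$, two random holding times $U_0,U_1\in[0,W]$, an integer $m$ and a tolerance $\delta>0$. Set

$$
\phi_c=\mathbb EF(U_c),\qquad J'=\frac{\phi_1\operatorname{kl}(a_1,a_0)+\phi_0\operatorname{kl}(a_0,a_1)}K .
$$

Let $\bar U$ be distributed as $U_1$ with probability $1/K$ and as $U_0$ otherwise.

**Algorithm 1 (Adaptive Trim).**

1. **Table.** Cut each cyclic diagonal $\{(i,i+c \bmod n):i\in[n]\}$, $1\le c<n$, into *buckets* of $g=\lceil b/(\mu L)\rceil$ pairs, the last possibly smaller. An arriving event $(e,t)$ is a *hit* if the table has an entry for the bucket of $e$. The event then receives a holding time $u$. Insert an entry consisting of its bucket and the time $t+u$, rounded up to a multiple of $1/L$. Delete the entry at that time.

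2. **Initialization.** Let $S_0=\min(S,L)^{1/2}$ and $T_0=S_0/(bD)$. Until time $T_0$, draw holding times from $\bar U$ and record the endpoints of every hit. Let $\tilde z$ be a balanced labelling that maximizes the number of hits within classes if $a_1>a_0$, and minimizes it otherwise.

3. **Monitoring.** Divide $[T_0,T]$ into $m$ equal *epochs*, and put $S'=(S-S_0)/m$. Initially no node is flagged. An event with a flagged endpoint gets holding time $W$. Any other event on $(i,j)$ gets a draw of $U_1$ if $\tilde z_i=\tilde z_j$, and of $U_0$ otherwise.

4. **Flagging.** In each epoch, let $H_{il}$ count the hits between $i$ and the nodes with provisional label $l$. For unflagged $i$, put $\phi_{il}=\phi_1$ if $l=\tilde z_i$ and $\phi_{il}=\phi_0$ otherwise. At the end of the epoch, flag $i$ permanently if $|H_{il}-S'\phi_{il}a_{\tilde z_il}/K|>\delta S'$ for some $l$.

5. **Output.** A node that was never flagged keeps the label $\tilde z_i$. If $i$ was flagged at the end of epoch $r$, let $H_{ik}^+$ be the sum of $H_{ik}$ over later epochs, and output a maximizer over $k$ of
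$$
H^+_{ik}\log(a_1/a_0)+(r-1)S'J'\,\mathbf 1\{k=\tilde z_i\}.
$$

Operations scheduled between events are carried out at the next event or at output, using a stored clock. If the memory budget would be exceeded, the algorithm stops and returns arbitrary labels.

## 4 Analysis of the Optimal Error

We work under Conditions C1–C4 of Appendix A. They keep $K,a_0,a_1,f$ fixed and require, as $n\to\infty$,

$$
D\ge\log n,\qquad bD\to0,\qquad \mu=o(b),\qquad S\to\infty,\qquad S=O(\log n).
$$

**Error Exponent.** Let $\hat F$ be the least concave majorant of $F$ on $[0,\infty)$. Equivalently, $\hat F(r)$ is the supremum of $\mathbb EF(U)$ over bounded $U\ge0$ with $\mathbb EU\le r$. If $f$ is nonincreasing, then $\hat F=F$. Define

$$
J(R)=\max\Big\{\frac{\hat F(R_1)\operatorname{kl}(a_1,a_0)+\hat F(R_0)\operatorname{kl}(a_0,a_1)}K:\ R_0,R_1\ge0,\ \frac{R_1+(K-1)R_0}K\le R\Big\},
$$

$$
\psi(\theta)=\frac{a_0+a_1-a_1^\theta a_0^{1-\theta}-a_0^\theta a_1^{1-\theta}}K,
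\qquad
I(R)=\max_{0\le\theta\le1}\min\{\theta J(R),\ \psi(\theta)\}.
$$

The function $J$ is continuous and nondecreasing, with $J(0)=0$ and $J(R)>0$ for $R>0$. The function $\psi$ is strictly concave, symmetric about $1/2$, and zero at $0$ and $1$.

**Theorem 1.** *Under C1–C4, for every fixed $R>0$,*

$$
\inf_{\mathcal A(R)}\mathbb E\operatorname{err}(\hat z,z)=\exp\{-(I(R)+o(1))S\}.
$$

*For each $\epsilon>0$, a fixed tuning of Algorithm 1 has exponent at least $I(R)-\epsilon$. Without a memory constraint, the optimal exponent is $\psi(1/2)$.*

The quantity $J(R)$ is the largest rate at which the memory can gather evidence about an average node. A node that behaves unusually can be watched fully, because such nodes are few. A node that happens to imitate another community looks ordinary, however, and receives only average attention while the imitation lasts. The exponent $I(R)$ corresponds to the most damaging duration of that imitation.

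**Community Recovery.** The same function gives the threshold for recovering every label.

**Theorem 2.** *Assume C1–C4 and $S/\log n\to\kappa>0$. If $\kappa I(R)>1$, an algorithm in $\mathcal A(R)$ has $\mathbb P(\operatorname{err}=0)\to1$. If $\kappa I(R)<1$, then*

$$
\limsup_{n\to\infty}\ \sup_{\mathcal A(R)}\mathbb P(\operatorname{err}=0)<1 .
$$

Since $I(R)\le J(R)=O(R)$, a memory of $o(\Lambda\log(1/b))$ bits gives exponent zero. In this sense no smaller summary can replace the queues.

**Critical Memory.** Beyond a finite value of $R$, further memory does not improve the exponent.

**Theorem 3.** *There is $R^*\in(0,\infty)$ such that $I(R)<\psi(1/2)$ for $R<R^*$ and $I(R)=\psi(1/2)$ for $R\ge R^*$. It is at most any median of $f$. If $K=2$ and $a_1/a_0\to1$, then*

$$
\frac{I(R)}{\psi(1/2)}\to4\phi(1-\phi),\qquad\text{where }\phi=\min\{\hat F(R),1/2\}.
$$

*For nonincreasing $f$, the critical value $R^*$ tends to the median in this limit.*

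**Proof.** We have $I(R)=\psi(1/2)$ exactly when $J(R)\ge2\psi(1/2)$. Let $R^*$ be the least such $R$. If $F(R)=1/2$, taking $R_0=R_1=R$ gives

$$
J(R)\ge\frac{(a_1-a_0)\log(a_1/a_0)}{2K}\ge\frac{2(\sqrt{a_1}-\sqrt{a_0})^2}{K}=2\psi(1/2).
$$

The second inequality is Cauchy–Schwarz applied to $\int_{a_0}^{a_1}u^{-1/2}du$.

For $K=2$ and $a_1/a_0\to1$, Taylor expansion and concavity of $\hat F$ give $J(R)/\psi(1/2)\to4\hat F(R)$. Also $\psi(\theta)/\psi(1/2)\to4\theta(1-\theta)$ uniformly on $[0,1]$. The limiting maximum is attained at $\theta=1-\phi$. It is less than $1$ when $\hat F(R)<1/2$, which gives the last assertion. ∎

## 5 Discussion and Extensions

The results support the basic design of Trim and suggest three changes. An event should be stored as a hash costing about $\log_2(1/b)$ bits, which can be far less than the cost of naming its pair. When excitation is delayed, so that $\hat F\ne F$, it can pay to drop some events at once and hold the others longer. Finally, holding times should depend on the provisional labels and on how well each node agrees with them.

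Our analysis assumes known parameters, a complete edge list and vanishing branching ratios. For fixed $b$, a bounded number of bits per event already gives a useful signal, and we do not know the sharp constant. We have not optimized running time. We also have not shown that the probability of exact recovery tends to zero below the threshold of Theorem 2.

## References

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.

Arastuie, M., Paul, S. and Xu, K. S. (2020). CHIP: a Hawkes process model for continuous-time networks with scalable and consistent estimation. *NeurIPS*.

Brémaud, P. (1981). *Point Processes and Queues*. Springer.

Carter, L., Floyd, R., Gill, J., Markowsky, G. and Wegman, M. (1978). Exact and approximate membership testers. *STOC*.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

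Dinur, I. (2020). On the streaming indistinguishability of a random permutation and a random function. *EUROCRYPT*.

Fang, G., Ward, O. G. and Zheng, T. (2020). Online estimation and community detection of network point processes for event streams. arXiv:2009.01742, revised 2023.

Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. *JMLR* 18.

Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11.

Jaeger, J. and Tessaro, S. (2019). Tight time-memory trade-offs for symmetric encryption. *EUROCRYPT*.

Lalitha, A. and Javidi, T. (2016). Reliability of sequential hypothesis testing can be achieved by an almost-fixed-length test. *ISIT*.

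Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Matias, C., Rebafka, T. and Villers, F. (2018). A semiparametric extension of the stochastic block model for longitudinal networks. *Biometrika* 105.

Mossel, E. and Sridhar, A. (2026). Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717.

Naor, M. and Yogev, E. (2015). Tight bounds for sliding Bloom filters. *Algorithmica* 73.

Pensia, A., Gupta, D., Verchand, K. A., Sharan, V. and Vedantam, A. (2026). Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

Raz, R. (2018). Fast learning requires good memory: a time-space lower bound for parity learning. *J. ACM* 66.

Yun, S.-Y., Lelarge, M. and Proutière, A. (2014). Streaming, memory limited algorithms for community detection. *NeurIPS*.

Yun, S.-Y. and Proutière, A. (2014). Community detection via random and adaptive sampling. *COLT*.

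Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44.

## Appendix A. Technical Conditions

- **C1 [Model]** The integer $K\ge2$, the positive numbers $a_0\ne a_1$ and the bounded density $f$ do not depend on $n$.
- **C2 [Activity]** $D\ge\log n$.
- **C3 [Rare Triggering]** $bD\to0$ and $\mu=o(b)$.
- **C4 [Signal]** $S\to\infty$ and $S=O(\log n)$.

Conditions C2 and C3 imply $b\to0$, and make $O(\log n)$ bits per node negligible beside the queues. Condition C3 says that triggered events at a node are rare on the time scale of $f$, but more common than chance repeats on a pair. Condition C4 includes the scale of exact recovery. Together the conditions give $T=O(n)$ and $L=O(\log n)$. They hold, for example, with $D=\log n$, $b=(\log n)^{-2}$ and $T\asymp(\log n)^2$.

Constants $c,C$ may change from line to line. An event is *negligible* if its probability is $n^{-\omega(1)}$, and hence $e^{-\omega(S)}$. The event that $z$ is unbalanced is negligible, and we condition on a balanced $z$ unless stated otherwise. We write $e\ni i$ when $i$ is an endpoint of $e$. An algorithm's coin tosses are treated as independent marks on the events.

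We use the following standard facts.

**Divergence.** For finite measures, let $\operatorname{KL}(\alpha\|\beta)$ be the integral of $\operatorname{kl}$ applied to their densities. It is jointly convex, subadditive under sums of pairs of measures, and does not increase under Markov kernels. Also,

$$
\operatorname{kl}(x,y)\le (x-y)^2/y,\qquad \operatorname{kl}(x,y)\le(x+y)|\log(x/y)|. \tag{1}
$$

**Mecke's formula** (Last and Penrose, 2017, Theorem 4.1). If $\Xi$ is a Poisson process with intensity measure $\nu$ and $h\ge0$, then

$$
\mathbb E\sum_{x\in\Xi}h(x,\Xi)=\int\mathbb Eh(x,\Xi+\delta_x)\,\nu(dx).
$$

**Clusters.** With branching ratio $ba$, a cluster has $r$ events with probability

$$
e^{-bar}(bar)^{r-1}/r!\le(Cb)^{r-1}. \tag{2}
$$

The likelihood ratio of a cluster with $r$ events, for $a$ against $a'$, is

$$
(a/a')^{r-1}e^{-b(a-a')r}. \tag{3}
$$

## Appendix B. Useful Lemmas

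The first lemma limits the number of points on which a memory state can depend strongly.

**Lemma 1.** *Let $\Xi$ be a Poisson process with finite intensity measure $\nu$, and let $M$ be a randomized function of $\Xi$ with at most $2^s$ values. Let $P$ be the law of $M$, and $P_x$ its law when the point $x$ is added. If $\log\gamma>1$, then*

$$
\int\sum_\sigma\big(P_x(\sigma)-\gamma P(\sigma)\big)_+\,\nu(dx)\le\frac{s\log2}{\log\gamma-1}.
$$

**Proof.** Put $B_\sigma=\{x:P_x(\sigma)>\gamma P(\sigma)\}$ and $q=\mathbb E\,\Xi(B_M)$. Mecke's formula gives $q=\sum_\sigma\int_{B_\sigma}P_x(\sigma)\nu(dx)$. Thus $q$ is at least the left side, and $q\ge\gamma\,\mathbb E\nu(B_M)$.

For each fixed $B$, the variable $\gamma^{\Xi(B)}e^{-(\gamma-1)\nu(B)}$ has mean one. With $B=B_M$, its mean is therefore at most $2^s$. Jensen's inequality gives $q\log\gamma-q\le s\log2$. ∎

**Blocks.** Fix an algorithm in $\mathcal A(R)$. The estimates in Lemmas 2 and 3 are uniform over this choice. Set

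$$
w=(bD)^{-1/2},\qquad\eta=bDw,\qquad\gamma=1/(bL),\qquad\bar a=\max(a_0,a_1).
$$

Then $w\to\infty$, $w=o(T)$, $\eta\to0$ and $b\gamma\to0$. Divide time into *blocks* of length $w$. Split the clusters rooted in a block into four independent Poisson processes:

- *background* single events $\Xi$, at rate $\mu_0=\mu(1-2b\bar a)$ on every pair;
- *extra* single events, at rate $\beta_e=\mu e^{-ba_e}-\mu_0\in[\mu b\bar a,2\mu b\bar a]$;
- *doublets*, meaning two-event clusters with both times $t<t'$ in the block, with intensity $\mu b\tilde a_ef(t'-t)$, where $\tilde a_e=a_e\exp(-2ba_e)$;
- all remaining clusters, which we call *exposed*.

Let $\mathcal C$ consist of the extra single events and the doublets. Write $\mathcal C_i$ for its part on pairs containing $i$, and $\mathcal C_{-i}$ for the rest.

Fix the state at the start of the block and all exposed events that fall in it. For a finite configuration $c$, let $P^c$ be the law of the run on these exposed events, $c$ and the random background $\Xi$. Let $P^c_{e,t}$ be the law with the further event $(e,t)$. Neither law depends on $z$. Define

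$$
\rho^c(e,t,u)=\sum_\sigma\big(P^c_{e,t}(M_{t+u}=\sigma)-\gamma P^c(M_{t+u}=\sigma)\big)_+
$$

when $u>0$ and $t+u$ is in the block, and set it to zero for larger $u$. Let $\rho_e^c(u)$ be its average over $t$ in the block.

After time $t$, both runs evolve by the same Markov kernels, and a kernel cannot increase the positive mass of a signed measure. Hence $\rho_e^c$ is nonincreasing, with values in $[0,1]$. Apply Lemma 1 to $M_{t'}$ and average over $t'$ in the block. For every $c$, this gives

$$
\frac1{|A|}\sum_e\int_0^\infty\rho_e^c(u)\,du\le\frac{s\log2}{\mu_0|A|(\log\gamma-1)}\le R+o(1). \tag{4}
$$

The next lemma shows that $\rho_e^c(u)$ acts as the probability of still holding an event of age $u$.

**Lemma 2.** *Let $z'$ differ from $z$ only at $i$, with pair parameters $a_e'$. Let $Q_z^c$ be the law of the state at the end of the block under $z$, given $\mathcal C_{-i}=c$. Uniformly in $c$, the initial state and the exposed events,*

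$$
\operatorname{KL}(Q_z^c\|Q_{z'}^c)\le\mu bw\sum_{e\ni i}\operatorname{kl}(a_e,a_e')\int_0^\infty f(u)\rho_e^c(u)\,du+o(\eta).
$$

**Proof.** The process $\mathcal C_i$ has total intensity $\eta_z\le C\eta$. For a doublet on $e$ with times $t<t'$, write

$$
P^c_{e,t}(M_{t'}=\sigma)=v_{e,t,t'}(\sigma)P^c(M_{t'}=\sigma)+\zeta_{e,t,t'}(\sigma). \tag{5}
$$

Here the first term on the right is the minimum of the left side and $\gamma P^c(M_{t'}=\sigma)$. Thus $0\le v\le\gamma$, and $\zeta_{e,t,t'}$ has mass $\rho^c(e,t,t'-t)$. The law of the final state given this doublet is obtained from (5) by a kernel that feeds in $(e,t')$ and the rest of the block. That kernel does not depend on $z$.

We split $Q_z^c$ and $Q_{z'}^c$ into three corresponding parts and use subadditivity.

*Part 1: $\mathcal C_i$ has at least two clusters.* The intensities of $\mathcal C_i$ under $z$ and $z'$ are within constant factors of each other. A configuration of $r\ge2$ clusters therefore has log likelihood ratio $O(r)$. By (1), this part contributes $O(\eta^2)$.

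*Part 2: $\mathcal C_i$ is one doublet, and we take the term $\zeta$ in (5).* Reveal $(e,t,t')$. The contribution is at most

$$
\mu bw\sum_{e\ni i}\operatorname{kl}\big(e^{-\eta_z}\tilde a_e,\ e^{-\eta_{z'}}\tilde a'_e\big)\int f\rho_e^c .
$$

This is the main term of the lemma, up to $o(\eta)$.

*Part 3: everything else.* Here $\mathcal C_i$ is empty, or is one extra single event, or is one doublet with the term $v$ in (5). By Mecke's formula, this part assigns to a final state $\sigma$ the mass

$$
e^{-\eta_z}\,\mathbb E^c\big[(1+Y_z)\mathbf 1\{\text{the final state is }\sigma\}\big],
$$

where

$$
Y_z=\sum_{(e,t')\in\Xi,\ e\ni i}q_e(t'),\qquad
q_e(t')=\frac1{\mu_0}\Big(\beta_e+\mu b\tilde a_e\int_{t<t'}f(t'-t)\,v_{e,t,t'}(M_{t'})\,dt\Big).
$$

Time integrals run over the block. The process $q_e$ is predictable, and $0\le q_e\le Cb\gamma$.

Let $\bar Y_z=\mu_0\sum_{e\ni i}\int q_e(t')dt'$ be the compensator of $Y_z$, and put

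$$
Z_{t'}=\sum_{(e,t)\in\Xi,\ e\ni i,\ t<t'}f(t'-t).
$$

On states of positive $P^c$-probability, $v_{e,t,t'}(\sigma)\le P^c_{e,t}(M_{t'}=\sigma)/P^c(M_{t'}=\sigma)$. A second use of Mecke's formula therefore gives

$$
\bar Y_z\le C\eta+Cb\int\mathbb E^c[Z_{t'}\mid M_{t'}]\,dt'.
$$

Since $\mathbb E^cZ_{t'}^2\le D^2+D\|f\|_\infty\le CD^2$, we have $\mathbb E^c\bar Y_z^2\le C\eta^2$. The martingale isometry gives

$$
\mathbb E^c(Y_z-\bar Y_z)^2\le Cb\gamma\,\mathbb E^c\bar Y_z\le Cb\gamma\eta.
$$

Hence $\mathbb E^cY_z^2=o(\eta)$, and the same holds for $z'$. By data processing and (1), this part contributes at most $C(\eta^2+\mathbb E^cY_z^2+\mathbb E^cY_{z'}^2)=o(\eta)$. ∎

Fix $\xi\in[0,1)$, and let $T_1$ be the largest multiple of $w$ not exceeding $\xi T$. Let $O_1$ consist of the exposed clusters rooted before $T_1$ and the states $M_w,M_{2w},\dots,M_{T_1}$. Write $z^{ik}$ for $z$ with the label of $i$ changed to $k$.

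**Lemma 3.** *For balanced $z$,*

$$
\frac1{n(K-1)}\sum_i\sum_{k\ne z_i}\operatorname{KL}\big(P_z^{O_1}\,\|\,P_{z^{ik}}^{O_1}\big)\le(\xi J(R)+o(1))S .
$$

**Proof.** The divergence between two Poisson processes is the divergence between their intensity measures. By (1)–(3), the exposed clusters thus contribute at most

$$
CDT\Big(b^2+\frac bw\int_0^w(1-F(u))\,du\Big)=o(S).
$$

Condition on them and apply the chain rule to the successive states. In each block, $\Xi$ and $\mathcal C$ are independent of the conditioning. The process $\mathcal C_{-i}$ has the same law under $z$ and $z^{ik}$. By convexity we may condition on it too, and apply Lemma 2.

The event $\mathcal C_i=\varnothing$ is independent of $\mathcal C_{-i}$ and has probability at least $e^{-C\eta}$. So $\mathbb E\,h(\mathcal C_{-i})\le e^{C\eta}\,\mathbb E\,h(\mathcal C)$ for every $h\ge0$. At the cost of a factor $1+o(1)$, we can therefore evaluate the bound of Lemma 2 at the same configuration $c=\mathcal C$ for all nodes.

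Fix $c$. Let $\bar\rho_1$ and $\bar\rho_0$ be the averages of $\rho_e^c$ over pairs within and between communities, and put $R_j=\int\bar\rho_j$. By (4) and balance,

$$
\frac{R_1+(K-1)R_0}{K}\le R+o(1).
$$

Each $\bar\rho_j$ is, almost everywhere, the survival function of a bounded variable $U$ with mean $R_j$. Hence $\int f\bar\rho_j=\mathbb EF(U)\le\hat F(R_j)$.

In the average over $k$, a pair within a community has weight $\operatorname{kl}(a_1,a_0)$. A pair between communities has weight $\operatorname{kl}(a_0,a_1)/(K-1)$. Each pair has two endpoints, and $2\mu|A|/n=D$. The averaged contribution of the block is therefore at most

$$
\frac\eta K\big[\hat F(R_1)\operatorname{kl}(a_1,a_0)+\hat F(R_0)\operatorname{kl}(a_0,a_1)\big]+o(\eta)\le\eta\,(J(R)+o(1)).
$$

Summing over the $T_1/w$ blocks proves the lemma. ∎

The last lemma concerns Algorithm 1, run without its memory cap. A *period* is the initialization interval or an epoch. In a given period, let $H_e$ count the hits on $e$. Its compensator $\Gamma_e$ is the integral of $\lambda_e(t)$ over those times in the period when the bucket of $e$ has an entry. Put

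$$
\Gamma^*_e=ba_e\sum_xF(u_x),
$$

where $x$ runs over the immigrants on $e$ in the period and $u_x$ is the holding time assigned to $x$.

**Lemma 4.** *Outside a negligible event, $\sum_{e\ni i}|\Gamma_e-\Gamma_e^*|=o(bDT')$ uniformly over nodes $i$ and periods, where $T'$ is the length of the period.*

**Proof.** Let $N$ count the events on $r$ given pairs in an interval of length $t$. The Laplace functional of the cluster process, the inequality $e^x-1\le xe^x$ and (2) give

$$
\log\mathbb Ee^{\theta N}\le C\theta r\mu t,\qquad0\le\theta\le1. \tag{6}
$$

If only triggered events are counted, the bound gains a factor $b$. Note that $DT'\ge DT_0=\omega(\log n)$.

Let the period be $[t_0,t_1)$ and put $\Delta=\min(T_0,1/b)^{1/2}$. Then $\Delta\to\infty$, $\Delta=o(T')$ and $b\Delta\to0$. Also $g\mu=o(b)$. There are three contributions to consider.

*The baseline.* Each event keeps its bucket occupied for at most $W+1$ time units. The buckets meeting $i$ contain at most $2ng$ pairs in total, and each has at most two pairs containing $i$. By (6), the term $\mu$ in the intensity contributes at most $C\mu\cdot ng\mu T'=o(bDT')$.

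*Events before $t_0-\Delta$.* These exist only for epochs, where $T'\asymp T$. By (6), they contribute at most $Cb(1-F(\Delta))DT=o(bDT')$.

*Events in $[t_0-\Delta,t_1)$.* Call such an event *regular* if it is an immigrant in $[t_0,t_1-\Delta)$ and no other event in its bucket is within $\Delta$ of it. For $\Delta$ time units after a regular event $x$, only $x$ can occupy the bucket. Its contribution to $\Gamma_e$ is thus $ba_e(F(u_x)+o(1))$. There are $O(DT')$ such events at $i$, by (6).

An irregular event causes a discrepancy of at most $Cb$. By Mecke's formula, the expected number of irregular events at $i$ is at most

$$
CDT'(b+\Delta/T'+g\mu\Delta)=o(DT').
$$

This number is a sum of independent variables $X_B$, one for each of at most $2n$ buckets. Each $X_B$ is bounded by the event count on two pairs. Put $\theta_0=1/(1+\mu T')$. Then (6) gives $\mathbb Ee^{\theta_0X_B}-1\le C\theta_0\mu T'$. Comparing power series, for $0<\epsilon\le1$,

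$$
\log\mathbb E\exp\Big\{\epsilon\theta_0\sum_B(X_B-\mathbb EX_B)\Big\}\le C\epsilon^2n\theta_0\mu T'.
$$

The sum therefore exceeds its mean by $C\epsilon DT'$ with probability at most $\exp\{-c\epsilon^2\min(n,DT')\}$. This is negligible if $\epsilon\to0$ slowly enough. A union bound over nodes and periods completes the proof. ∎

## Appendix C. Proofs of the Lower Bounds in Theorems 1 and 2

Write $J=J(R)$. We use the memory constraint only until time $T_1$, and reveal all clusters from then on.

**Step 1: the choice of $\xi$.** If $J\ge2\psi(1/2)$, take $\theta^*=1/2$ and $\xi=0$. Otherwise let $\theta^*\in(1/2,1)$ solve $\psi(\theta^*)=\theta^*J$, and let $\xi\in(0,1)$ solve $\xi J=-(1-\xi)\psi'(\theta^*)$. In both cases $I(R)=\psi(\theta^*)$. Define

$$
\Phi(v)=\sup_{\theta\in\mathbb R}\{\theta v+(1-\xi)\psi(\theta)\}.
$$

This function is finite and continuous, since $-\psi$ grows exponentially in both directions. At $v=\xi J$ the supremum is attained at $\theta^*$, so

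$$
\Phi(\xi J)=I(R). \tag{7}
$$

Let $O_2$ consist of all clusters rooted in $[T_1,T]$. Given $z$, it is independent of $O_1$. Every event after $T_1$ belongs to a cluster in $O_1$ or $O_2$, so the algorithm's output is a randomized function of $O=(O_1,O_2)$. Write $\ell_{ik}=\ell^{(1)}_{ik}+\ell^{(2)}_{ik}$ for the log likelihood ratio of $z$ against $z^{ik}$, split into the contributions of $O_1$ and $O_2$.

**Step 2: many nodes have little early evidence.** The negative part of a log likelihood ratio has mean at most $1$. By Lemma 3, the average of $(\ell^{(1)}_{ik})_+/S$ over $i$ and $k\ne z_i$ has mean at most $\xi J+o(1)$.

Fix $\epsilon>0$. By Markov's inequality, this average is at most $\xi J+\epsilon/2$ with probability bounded away from zero. Apply Markov's inequality again, now over $(i,k)$. For some $c_\epsilon>0$, with probability at least $c_\epsilon$, at least $c_\epsilon n$ nodes $i$ have a rival label $k\neq z_i$ with

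$$
\ell^{(1)}_{ik}\le(\xi J+\epsilon)S. \tag{8}
$$

**Step 3: the later evidence can outweigh it.** Fix $\theta\in\mathbb R$, and let $a_e'$ be the pair parameters under $z^{ik}$. The Laplace functional of the clusters, with (2) and (3), gives

$$
\begin{aligned}
\log\mathbb E_z\exp(-\theta\ell^{(2)}_{ik})
&=\mu(T-T_1)\sum_{e\ni i}\Big[b\big(a_e^{1-\theta}(a_e')^\theta-(1-\theta)a_e-\theta a_e'\big)+O(b^2)\Big]\\
&=-\big((1-\xi)\psi(\theta)+o(1)\big)S.
\end{aligned}
$$

When a normalized cumulant generating function converges to a limit that is finite and differentiable on $\mathbb R$, the large deviation principle holds with its Legendre transform as rate function. This is the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). For fixed $v$, it yields

$$
\mathbb P_z(\ell^{(2)}_{ik}<-vS)\ge\exp\{-(\Phi(v)+o(1))S\}. \tag{9}
$$

The bound is uniform in balanced $z$, $i$ and $k$. It remains true if $o(n)$ of the pairs at $i$ are omitted.

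**Step 4: expected error.** Now average over $z$. Given $O$ and $z_{-i}$, the Bayes rule for $z_i$ errs whenever $\ell_{ik}<0$ for some $k$. By (8), (9) and independence, its error probability, averaged over $i$, is at least $\exp\{-(\Phi(\xi J+\epsilon)+o(1))S\}$.

Given an estimate $\hat z$, let $\pi_i$ be a permutation that best aligns $\hat z_{-i}$ with $z_{-i}$. Then $\pi_i(\hat z_i)$ is a rule based on $(O,z_{-i})$. If $z$ is balanced, $n$ is large and $\operatorname{err}<1/(8K)$, every $\pi_i$ equals the permutation attaining $\operatorname{err}$. Hence, for balanced $z$ and any $\hat z$,

$$
\frac1n\sum_i\mathbf 1\{\pi_i(\hat z_i)\ne z_i\}\le8K\operatorname{err}(\hat z,z).
$$

Unbalanced labellings are negligible. Letting $\epsilon\to0$ and using (7) proves the lower bound in Theorem 1. With $\xi=0$ the argument makes no use of memory, and gives $\Phi(0)=\psi(1/2)$ for unrestricted estimators.

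**Step 5: exact recovery.** Suppose $\kappa I(R)<1$, and choose $\epsilon$ with $\kappa\Phi(\xi J+2\epsilon)<1$. Condition on $O_1$ in the event of Step 2. Select a set $V$ of $\lfloor n/\log n\rfloor$ nodes satisfying (8), each with its rival label. For $i\in V$, split $\ell^{(2)}_{ik}$ into an internal part, from pairs inside $V$, and an external part.

The external parts are independent. By (9), each is below $-(\xi J+2\epsilon)S$ with probability at least $n^{-1+c}$. With probability tending to one, this happens for some $i\in V$. Take the first such node.

The internal parts are independent of the external ones. By (2) and (3), each has mean absolute value $O(S|V|/n)=o(S)$. The chosen node therefore has $\ell_{ik}<0$ with probability tending to one.

All partitions into $K$ nonempty classes have the same prior probability. So, with probability at least $c_\epsilon-o(1)$, the true partition does not maximize the posterior given $O$. The posterior mode maximizes the probability of exact recovery, and the claim follows. ∎

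## Appendix D. Proofs of the Upper Bounds in Theorems 1 and 2

Choose $U_0,U_1$ with $\mathbb E\bar U<R$ and $J'>0$. By continuity of $J$, we can take $J'$ arbitrarily close to $J(R)$. We analyse Algorithm 1 without its memory cap, and show in Step 3 that reaching the cap is negligible.

For a counting process with compensator $\Gamma$ and a bounded predictable weight $\omega$, the exponential of $\int\omega\,dH-\int(e^\omega-1)\,d\Gamma$ is a nonnegative local martingale (Brémaud, 1981). The same holds jointly for our pairs, which have no simultaneous events. Thus, for bounded weights fixed at the start of a period,

$$
\mathbb E\Big[\exp\Big\{\sum_e\omega_eH_e-\sum_e(e^{\omega_e}-1)\Gamma_e\Big\}\,\Big|\,\text{past}\Big]\le1. \tag{10}
$$

If $|\omega_e|\le2$ and $0<\epsilon\le1$, rescaling the weights gives

$$
\mathbb P\Big(\sum_e\omega_e(H_e-\Gamma_e)\ge\epsilon v,\ \sum_e\Gamma_e\le v\Big)\le e^{-c\epsilon^2v}. \tag{11}
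$$

Given the past at the start of a period, its immigrants and their holding times form a marked Poisson process. Sums of $\Gamma^*_e/b$ are therefore Poisson sums of bounded terms, and satisfy Bernstein's inequality.

**Step 1: initialization.** For a balanced labelling $y$, let $G(y)$ count the initial hits within its classes. Put $x_{kl}=|\{i:z_i=k,\ y_i=l\}|/n$.

By Lemma 4, the compensator of $G(y)$ is within $o(nS_0)$ of the corresponding sum of $\Gamma_e^*$, for all $y$ at once. Bernstein's inequality for that sum and (11) bound the remaining deviations of size $\epsilon nS_0$ with probability $e^{-c\epsilon^2nS_0}$. There are at most $K^n$ labellings, and $S_0\to\infty$. Outside a negligible event, we thus have, uniformly in $y$,

$$
G(y)=\frac{nS_0}2\,\mathbb EF(\bar U)\Big(\frac{a_0}K+(a_1-a_0)\sum_{k,l}x_{kl}^2+o(1)\Big).
$$

The same estimates show that there are $O(nS_0)$ initial hits in total.

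Here $\mathbb EF(\bar U)>0$ because $J'>0$. Comparing $\tilde z$ with $z$ gives $\sum x_{kl}^2\ge1/K-o(1)$ for $y=\tilde z$. The rows and columns of $Kx$ sum to $1+o(1)$, so $Kx$ is within $o(1)$ of a permutation matrix. After renaming classes, $\tilde z$ has $o(n)$ errors.

**Step 2: few nodes are flagged.** Put $\phi_{il}=F(W)$ when $i$ is flagged. Suppose only $o(n)$ nodes are mislabelled or flagged at the start of an epoch. Let $\Gamma_{il}$ be the compensator of $H_{il}$. By Lemma 4 and Bernstein's inequality, outside a negligible event,

$$
\Gamma_{il}=S'\phi_{il}a_{z_il}/K+o(S)\qquad\text{for all }i,l. \tag{12}
$$

A correctly labelled node can then become flagged only if $|H_{il}-\Gamma_{il}|\ge\delta S'/2$ for some $l$. Suppose this happens at $\epsilon n$ nodes. Then some signed sum of these differences, with at most one term per node, is at least $\epsilon\delta nS'/2$. There are at most $(2K+1)^n$ such sums. In each, every pair has weight at most $2$ in absolute value, and $\sum_e\Gamma_e\le CnS'$.

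By (11), the probability is at most $(2K+1)^ne^{-cnS'}$, which is negligible for every fixed $\epsilon$. By induction over the $m$ epochs, outside a negligible event, only $o(n)$ nodes are ever flagged and (12) holds throughout. Call this good event $\mathcal G$.

**Step 3: memory.** Fix $R'$ with $\mathbb E\bar U<R'<R$, and consider a cell of the time grid of mesh $1/L$. Entries present during this cell come from a window of length at most $W+1$, which meets at most two periods.

In each period, given its past, immigrants arrive at Poisson rate $\Lambda$. By Steps 1 and 2, their holding times have a law within $o(1)$ of that of $\bar U$ in total variation. By Poisson concentration, they account for at most $(\mathbb E\bar U+o(1))\Lambda$ entries. By (6), triggered events account for $o(\Lambda)$ entries. There are polynomially many cells. Outside a negligible event, the table therefore never has more than $k_0=\lceil R'\Lambda\rceil$ entries.

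For large $n$ we have $g\le n$, so there are at most $2|A|/g\le2\Lambda L/b$ buckets. Relative to the clock, there are $O(L)$ possible deletion times. The table is thus a subset of size at most $k_0$ of a set of size $O(\Lambda L^2/b)$. It can be encoded in

$$
k_0\log_2(CL^2/b)=(R'+o(1))\,\Lambda\log_2(1/b)
$$

bits. The initial hits, labels, flags, counters and clock take $O(nS_0\log n)$ bits outside a negligible event. This is $o(\Lambda L)$, because $D\ge\log n$ and $S_0=o(L)$. Reaching the memory cap is therefore negligible.

**Step 4: the error at one node.** Condition on $z$ and the initialization. Fix a node $i$ and $\theta\in[0,1]$, and put $\varrho=\log(a_1/a_0)$. Fix $r\le m+1$ and $k\ne z_i$. We bound the probability that $\mathcal G$ holds, that $i$ is flagged at the end of epoch $r$, and that it receives label $k$. The value $r=m+1$ means that $i$ is never flagged, in which case $H^+=0$.

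Write $x=(r-1)S'$ and $y=(m-r)_+S'$, so that $x+y\ge(m-1)S'$. We apply (10) successively over the epochs. After epoch $r$, give weight $\vartheta\varrho$ to the hits in $H_{ik}$ and weight $-\vartheta\varrho$ to those in $H_{iz_i}$. By (12), the corresponding terms $\sum(e^{\omega_e}-1)\Gamma_e$ total

$$
-yF(W)\psi(\vartheta)+o(S).
$$

*Case 1: $\tilde z_i=z_i$.* An error requires $\varrho(H^+_{ik}-H^+_{iz_i})\ge xJ'$. Take $\vartheta=\theta$, with zero weights in the other epochs. The probability is at most

$$
\exp\{-\theta xJ'-yF(W)\psi(\theta)+o(S)\}.
$$

*Case 2: $\tilde z_i\ne z_i$.* An error requires $\varrho(H^+_{ik}-H^+_{iz_i})\ge-xJ'$. Take $\vartheta=1-\theta$. In each of the first $r-1$ epochs, give weight $\omega_l=\log(a_{\tilde z_il}/a_{z_il})$ to the hits in $H_{il}$. The node passed the test in these epochs, so in each of them (12) gives

$$
\sum_l\big[\omega_lH_{il}-(e^{\omega_l}-1)\Gamma_{il}\big]
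\ge\frac{S'}K\sum_l\phi_{il}\operatorname{kl}(a_{\tilde z_il},a_{z_il})-2|\varrho|\delta S'-o(S).
$$

The first term on the right equals $S'J'$. Since $\psi(1-\theta)=\psi(\theta)$, the probability is at most

$$
\exp\{-xJ'+(1-\theta)xJ'-yF(W)\psi(\theta)+2|\varrho|\delta S+o(S)\}.
$$

In both cases, summing over $r$ and $k$ and adding the negligible events gives

$$
\mathbb E\operatorname{err}\le\exp\Big\{-S\Big[\big(1-\tfrac1m\big)\min\{\theta J',\,F(W)\psi(\theta)\}-2|\varrho|\delta-o(1)\Big]\Big\}.
$$

Take $\theta$ to be a maximizer in the definition of $I(R)$. With $J'$ close to $J(R)$, $W$ and $m$ large, and $\delta$ small, the exponent is arbitrarily close to $I(R)$. This proves the upper bound in Theorem 1. The unrestricted case follows by taking $R\ge R^*$.

Finally, $\mathbb P(\operatorname{err}>0)\le n\,\mathbb E\operatorname{err}$. For a suitable tuning this tends to zero whenever $\kappa I(R)>1$, which completes the proof of Theorem 2. ∎
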